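\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{mdframed}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal Symmetric Competitions for Timed Commitment Outsourcing: Beyond Payment-Proportional Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Symmetric Competitions for Timed Commitment Outsourcing}
\institute{}
\maketitle

\begin{abstract}
In a blockchain sealed-bid auction built on timed commitments, solvers race to open the bids, and the auctioneer maximizes net revenue per unit time. Li, Tang, Chen, Deng and Xiao found the best rank-based, payment-proportional way to pay the solvers, assuming a linear cost-speed function and a regularity condition on solver abilities. They asked whether other rules can earn more.

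We determine the optimum over all nonnegative solver payment rules, all their symmetric equilibria, and all Bayesian incentive compatible and individually rational auctions for bidders with independent values. The result holds for every bounded distribution of i.i.d.\ solver abilities and every smooth, increasing, concave cost-speed function. The optimal mechanism pays the first solver a share of the proceeds that depends on its submission time. The revenue objective is not concave, but we prove that it has exactly one stationary point. If abilities have a continuous positive density and speed is worth buying at all, every payment-proportional rule is strictly suboptimal. Under the assumptions of Li et al., the worst-case loss of their mechanism is a factor of exactly $2$. For concave cost-speed functions, the loss of their class is unbounded. Asymmetric equilibria can beat our mechanism by a factor of at most $3+2\sqrt2$.
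\end{abstract}

\section{Introduction}

A sealed-bid auction on a public blockchain must hide the bids during bidding and reveal all of them afterwards. Timed commitments~\cite{rsw,bn} achieve both goals, since anyone can open a bid through a long sequential computation. Riggs~\cite{riggs} and Cicada~\cite{cicada} are auction protocols of this kind.

Li, Tang, Chen, Deng and Xiao~\cite{li} added a market for this computation. Solvers with private costs choose how fast to run and are paid from the proceeds of the auction. The main theorem of that work~\cite[Theorem~3]{li} says that the auctioneer should give a fixed fraction of the proceeds to the first solver who meets a due time. It assumes that speed is linear in cost and that solver abilities are $n$-maximum-payment-regular. Optimality is proved among rules that are both \emph{payment-proportional} (the bids alone fix the reward pool) and \emph{rank-based} (the finishing order fixes its division). Li et al.\ leave open whether a rule that is not payment-proportional earns more. We study the general question:

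\emph{What is the best way to pay solvers when the payment rule is unrestricted?}

A fixed reward gives a strong solver no reason to run faster than its rivals force it to. A reward that varies with the submission time supplies such a reason, but it makes the design problem harder. The auctioneer's objective is the \emph{product} of retained money and speed. With a fixed reward the expectation of this product factors, and the virtual values of Chawla, Hartline and Sivan~\cite{chs} apply. With a variable reward it does not factor, and it is not concave even for linear speed. The work on effort-dependent prizes in~\cite{cks,kw,luo} subtracts the prize from the designer's benefit, so it does not face this product.

We work in the model of~\cite{li}, with $n\ge2$ solvers, independent bidder values, nonnegative solver payments, and a smooth, increasing, concave cost-speed function. Our contributions are as follows.
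\begin{itemize}
\item[1.] We find the revenue-optimal mechanism over all payment rules and all their symmetric equilibria, for an arbitrary bounded distribution of solver abilities (Theorem~\ref{thm:main}). This removes the rank-based, payment-proportional and regularity restrictions of~\cite{li} and relaxes linearity to concavity. The class studied there has only symmetric equilibria~\cite[Theorem~2]{li}, so our benchmark contains it.
\item[2.] For smooth Myerson-regular distributions and twice continuously differentiable speed, we obtain the mechanism from a differential equation with one free parameter. In this case it has no other equilibrium, symmetric or not (Theorem~\ref{thm:ode}).
\item[3.] We show that no asymmetric equilibrium of any rule earns more than $3+2\sqrt2$ times the revenue of our mechanism (Theorem~\ref{thm:asym}).
\item[4.] We answer the open question of~\cite{li} (Theorem~\ref{thm:gap}). For every continuous positive density, each symmetric equilibrium of a payment-proportional rule is strictly suboptimal, unless it is optimal to buy no speed. Under the assumptions of~\cite{li}, the worst-case ratio between our revenue and theirs is exactly $2$. With concave speed, the ratio to the best rule in their class is unbounded.
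\end{itemize}

\section{Model}

We treat the timed commitment scheme as ideal: solvers learn nothing about the bids before opening them.

\subsection{Participants and Payments}

\noindent\textbf{Bidder.} There is one item and $m$ bidders with quasilinear utilities. Their values are nonnegative and independent, and each has a continuous positive density on a bounded interval. As in~\cite{li}, the allocation and the payments $p^b_i(\vec b)$ depend only on the bids $\vec b$. The item may remain unsold. We write $B(\vec b)=\sum_i p_i^b(\vec b)$ for the proceeds.

\smallskip
\noindent\textbf{Solver.} There are $n\ge2$ solvers. Their private discount abilities $l_j$ are drawn i.i.d.\ from a distribution $F$ on $[1,\bar l]$, independently of the bidders' values. The distribution may have atoms and gaps. The solvers simultaneously choose costs $c_j\ge0$. Solver $j$ opens the commitment after time $1/\kappa(c_j)$ and has utility
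\[
p^s_j(\vec b,\vec c)-c_j/l_j .
\]
We have absorbed the puzzle difficulty $\mathcal T$ of~\cite{li} into the units of cost and speed.

Throughout, the \emph{cost-speed function} $\kappa:[0,\infty)\to[0,\infty)$ is strictly increasing, concave and continuously differentiable. This includes $\kappa(c)=\beta c+\gamma$ with $\beta>0$ and $\gamma\ge0$. As in the revenue formula of~\cite{li}, a solver who spends nothing runs at speed $\kappa(0)$, which may be zero.

\smallskip
\noindent\textbf{Auctioneer.} The auctioneer maximizes the expected revenue per unit time,
\[
R=\E\Big[\Big(B(\vec b)-\sum_{j}p^s_j(\vec b,\vec c)\Big)\,\kappa(\max\vec c)\Big].
\]

\begin{definition}[The rules of~\cite{li}]\label{def:prop}
A solver payment rule is \emph{payment-proportional} if
\[
p^s_j(\vec b,\vec c)=V(\vec b)\,x_j(\vec c)\,\one[c_j\ge c_d],
\]
where $V\ge0$, $x_j\ge0$, $\sum_jx_j=1$, and $c_d\ge0$ is the least cost that meets the due time. It is also \emph{rank-based} if $x_j$ depends only on the rank of $c_j$, with tied solvers sharing equally.
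\end{definition}

\subsection{Incentive Properties}

A mechanism is \emph{admissible} if it is Bayesian incentive compatible (BIC) and interim individually rational (IR) for bidders, and every $p_j^s$ is a nonnegative measurable function. A Bayes-Nash equilibrium (BNE) of the solvers is a profile of possibly mixed strategies, with finite expected payments, in which each solver almost surely plays a best response. It is \emph{symmetric} if all solvers use the same strategy. Every BNE is interim IR for solvers, because cost $0$ is always available.

The sign restriction keeps the problem bounded. Without it, take any symmetric BNE with nonconstant costs and charge solver $1$ a large multiple of $\kappa(c_2)-\E[\kappa(c_2)]$. No interim utility changes, and $R$ grows without limit.

By Myerson's theorem~\cite{myerson}, the maximum of $\E[B]$ over BIC and interim IR auctions is attained by an auction that is dominant-strategy incentive compatible (DSIC), ex-post IR, and has nonnegative payments. We denote this maximum by $A>0$. For i.i.d.\ regular values, Myerson's auction is a second-price auction with a reserve.

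\section{Solving Competition with Time-Dependent Rewards}

Our protocol keeps the commitment scheme, the bid collection and the verification of~\cite{li}. The bidders face Myerson's auction. The solver reward is given by a \emph{share function} $s:[0,\infty)\to[0,1)$, as shown in Fig.~\ref{fig:protocol}. We call the resulting mechanism $\mathcal M_s$.

\begin{figure}[!ht]
\begin{mdframed}
\underline{Phase 1: Reward Setup}\\
The contract publishes $s$ and the aggregated commitment.

\smallskip
\underline{Phase 2: Solver Competition}\\
Each solver chooses a cost, opens the commitment, and submits the bids with a proof.

\smallskip
\underline{Phase 3: Payment Allocation}
\begin{enumerate}[label=(\arabic*)]
\item The contract infers a cost $c$ from the time $1/\kappa(c)$ of the first valid submission.
\item It runs Myerson's auction on the opened bids $\vec b$.
\item It pays $s(c)B(\vec b)$ to the first solver, split equally in a tie. The auctioneer keeps the rest.
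\end{enumerate}
\end{mdframed}
\caption{The mechanism $\mathcal M_s$.}
\label{fig:protocol}
\end{figure}

Every $\mathcal M_s$ is DSIC and ex-post IR for bidders, and the auctioneer never loses money. The contract needs only the first submission. A solver cannot gain by holding back a solution, because a slower machine gives the same submission time at lower cost. The solver payment rule of~\cite{li} is the case where $s$ has a single step.

\section{Revenue-Optimal Mechanisms}

Let $\OPT$ be the supremum of $R$ over all admissible mechanisms and all their symmetric BNE. We show that \emph{a mechanism $\mathcal M_s$ attains $\OPT$, and that one complementarity condition determines its equilibrium}: see \textbf{Theorem~\ref{thm:main}}.

\subsection{Equilibrium Analysis}

We index abilities by quantiles $q\in[0,1)$, with $\ell(q)=\inf\{l:F(l)>q\}$. The function $\ell$ is nondecreasing and right-continuous.

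\begin{definition}[Schedule]
A \emph{schedule} is a nondecreasing, right-continuous, integrable function $c:[0,1)\to[0,\infty)$. We write $dc$ for its Stieltjes measure, which has mass $c(0)$ at $0$, and define
\[
\pi(q)=\int_{[0,q]}\frac{dc}{\ell},\qquad
D(q)=Aq^{n-1}-\pi(q),\qquad
J(c)=n\int_0^1D\,\kappa(c)\,dq .
\]
\end{definition}

Here $\pi(q)$ is the least expected payment that induces the schedule, as in Myerson's payment identity. It satisfies $c/\ell\le\pi\le c$.

\begin{lemma}\label{lem:upper}
Consider a BNE of an admissible mechanism.
\begin{enumerate}[label=(\arabic*)]
\item There are schedules $c_j$ such that the ability and cost of solver $j$ are distributed as $(\ell(q),c_j(q))$ with $q$ uniform. For almost every $q$, the solver's expected payment at cost $c_j(q)$ is at least $\pi_j(q)$.
\item If the BNE is symmetric with schedule $c$, then $R\le J(c)$. If $R=J(c)$, then almost surely only the fastest solvers are paid, and the expected payment equals $\pi(q)$ for almost every $q$ with $c(q)>0$.
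\end{enumerate}
\end{lemma}

For a value $x>0$ of a schedule $c$, the set $I_x=\{q:c(q)=x\}$ is an interval or a point, and $\pi$ is constant on it. Let $W(x)$ be the average of $q^{n-1}$ over $I_x$. The \emph{share function of $c$} is
\begin{equation}\label{eq:share}
s(x)=\frac{\pi(q)}{A\,W(x)}\qquad(q\in I_x),
\end{equation}
with $s(x)=0$ for all other $x$.

\begin{theorem}\label{thm:impl}
Let $c$ be a schedule with $D>0$ wherever $c>0$, and let $s$ be its share function. Then $s<1$, and $c$ is a symmetric BNE of $\mathcal M_s$ with revenue $J(c)$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:impl}.

\subsection{Mechanism Optimality}

It remains to maximize $J$, which need not be concave. For example, let $\kappa(c)=c$, and let the ability be $1$ with probability $1/10$ and $2$ otherwise. Take two schedules whose difference is $1$ on $[0,1/10)$ and $-1/2$ elsewhere. Their payments differ by $1$ and $1/4$ on these two sets. Since $\frac1{10}-\frac9{10}\cdot\frac18<0$, the functional $J$ is strictly convex on the segment between the two schedules.

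\begin{definition}[Balanced schedule]
For a bounded schedule $c$, let
\[
P(q)=\int_q^1\kappa(c(z))\,dz,\qquad \Lambda(q)=\int_q^1D(z)\,\kappa'(c(z))\,dz .
\]
The schedule is \emph{balanced} if
\begin{equation}\label{eq:bal}
P(q)\ge\ell(q)\Lambda(q)\ \text{ for all }q,\quad\text{with equality $dc$-almost everywhere.}
\end{equation}
\end{definition}

Suppose that all quantiles above $q$ are asked to spend slightly more. The marginal gain from speed is $\Lambda(q)$, and the marginal loss from payments is $P(q)/\ell(q)$. So~\eqref{eq:bal} is the first-order condition for $J$. Our main theorem shows that it is sufficient, despite the lack of concavity.

\begin{theorem}\label{thm:main}
For every $n\ge2$, every distribution $F$ on $[1,\bar l]$, and every strictly increasing, concave, continuously differentiable $\kappa\ge0$, the following hold.
\begin{enumerate}[label=(\arabic*)]
\item There is exactly one balanced schedule $c^*$, and it is the unique maximizer of~$J$.
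\item Its share function $s^*$ is below $1$, and $c^*$ is a BNE of $\mathcal M_{s^*}$ with revenue $J(c^*)$.
\item No symmetric BNE of an admissible mechanism earns more: $\OPT=J(c^*)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It compares $c^*$ with an arbitrary schedule through a potential function. The usual Lagrangian potential is linear in $(D,c)$ and leaves an error term of indefinite sign. We use a normalized square of it instead. In the main case the error becomes a product of two quantities whose positively weighted sum is zero, so it cannot be positive.

Li et al.\ also suggest studying mechanisms that are only BIC for bidders. With independent values these earn nothing extra, since $\mathcal M_{s^*}$ is DSIC for bidders. This part follows directly from Myerson's theorem.

For regular distributions we can compute $c^*$ directly. When $F$ has a positive density $f$, we write functions of $q=F(l)$ as functions of $l$, and we put $G=F^{n-1}$, $S=1-F$ and $w_+=\max(w,0)$. For $z\ge0$, let $C(w,z)$ be the maximizer of $(w-c)(\kappa(c)+z)$ over $c\in[0,w_+]$.

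\begin{theorem}\label{thm:ode}
Suppose that $f$ is positive and continuously differentiable on $[1,\bar l]$, that $l-S(l)/f(l)$ is nondecreasing, and that $\kappa$ is twice continuously differentiable. Consider the system
\begin{equation}\label{eq:ode}
w'=D+lAG',\qquad \Lambda'=-fD\kappa'(c),\qquad w(\bar l)=\tau,\quad\Lambda(\bar l)=0,
\end{equation}
where $c=C(w,\Lambda/f)$ and $D=(w_+-c)/l$.
\begin{enumerate}[label=(\arabic*)]
\item Exactly one $\tau\in[0,A\bar l]$ gives $w(1)=0$, and it can be found by bisection. For this $\tau$ we have $c=c^*$. The schedule is continuous, vanishes up to some ability $r>1$, and is strictly increasing above $r$, where
\[
s^*(c^*(l))=1-\frac{D(l)}{AG(l)} .
\]
\item If $s^*$ is continued as a constant from $c^*(\bar l)$ onward, then $c^*$ is the only BNE of $\mathcal M_{s^*}$, up to null sets.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ode}.

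Asymmetric equilibria can earn more than $\OPT$. If every ability is $1$ and $\kappa(c)=c$, then $c^*(q)=Aq^{n-1}/2$ and $\OPT=\frac{n}{2n-1}\cdot\frac{A^2}4$. Hiring one named solver at price $A/2$ earns $A^2/4$. We do not determine the asymmetric optimum, but we bound it.

\begin{theorem}\label{thm:asym}
In the setting of Theorem~\ref{thm:main}, every BNE of every admissible mechanism has $R\le(3+2\sqrt2)\,\OPT$.
\end{theorem}

The proof is in Appendix~\ref{app:asym}.

\subsection{Suboptimality of Payment-Proportional Rules}

Let $\psi_n=lG-(1-F^n)/(nf)$ be the virtual value of~\cite{chs}. Following~\cite{li}, we call $F$ \emph{$n$-maximum-payment-regular} if $\psi_n$ is nondecreasing wherever it is nonnegative. For such $F$ and $\kappa(c)=\beta c+\gamma$, consider the winner-takes-all competition of~\cite[Theorem~3]{li}, run with an optimal auction for the bidders. As computed in the proof of that theorem, it earns
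\[
R_{\mathrm{WTA}}=\max_{0\le v\le A}(A-v)(\beta v\,\MP+\gamma),\qquad
\MP=n\int_1^{\bar l}(\psi_n)_+\,Gf\,dl .
\]

\begin{theorem}\label{thm:gap}
Fix $n\ge2$ and $A$, and let $F$ range over distributions with a continuous positive density on some interval $[1,\bar l]$.
\begin{enumerate}[label=(\arabic*)]
\item If $A\bar l\kappa'(0)\le\kappa(0)$, then $c^*\equiv0$. Otherwise, every symmetric BNE of every admissible payment-proportional mechanism, rank-based or not, has $R<\OPT$.
\item If $\kappa(c)=\beta c+\gamma$ and $F$ is $n$-maximum-payment-regular, then $\OPT\le2R_{\mathrm{WTA}}$. The constant $2$ cannot be lowered, even for $\kappa(c)=c$.
\item Let $\kappa(c)=\sqrt{1+c}-1$. For every $\varepsilon>0$ there is an $F$ for which every symmetric BNE of every admissible rank-based, payment-proportional mechanism with $V\le B$ has $R\le\varepsilon\,\OPT$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gap}. Theorem~3 of~\cite{li} assumes $\gamma\le\beta A\,\MP$, and $\MP<\bar l$. So the improvement is strict on every instance of that theorem with $\gamma\ge0$ and a continuous positive density.

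\section{Conclusion and Future Directions}

We determined the revenue-optimal symmetric competition for opening timed commitments, over all nonnegative payment rules, for arbitrary bounded ability distributions and smooth concave speed. Paying only the first solver remains optimal, but the amount should depend on the submission time.

The exact optimum over asymmetric equilibria remains open; its worst-case ratio to $\OPT$ lies between $2$ and $3+2\sqrt2$. Other directions are cost-speed functions that are not concave, and protocols in which solvers report their abilities before anyone computes.

\begin{thebibliography}{99}
\bibitem{bnw} Bahrani, M., Neuder, M., Weinberg, S.M.: Adversarial procurement in blockchains. arXiv:2605.05559 (2026)
\bibitem{bn} Boneh, D., Naor, M.: Timed commitments. In: CRYPTO, pp.\ 236--254 (2000)
\bibitem{ch} Chawla, S., Hartline, J.D.: Auctions with unique equilibria. In: EC, pp.\ 181--196 (2013)
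\bibitem{chs} Chawla, S., Hartline, J.D., Sivan, B.: Optimal crowdsourcing contests. In: SODA, pp.\ 856--868 (2012)
\bibitem{cks} Cohen, C., Kaplan, T.R., Sela, A.: Optimal rewards in contests. RAND J. Econ. 39(2), 434--451 (2008)
\bibitem{cicada} Glaeser, N., Seres, I.A., Zhu, M., Bonneau, J.: Cicada: A framework for private non-interactive on-chain auctions and voting. Cryptology ePrint Archive 2023/1473 (2023)
\bibitem{ghs} Golrezaei, N., Hajiaghayi, M., Shin, S.: Optimal contest beyond convexity. arXiv:2604.04844 (2026)
\bibitem{gong} Gong, T., Kate, A., Psomas, A., Terzoglou, A.: V3rified: Revelation vs non-revelation mechanisms for decentralized verifiable computation. arXiv:2408.07177 (2024)
\bibitem{kw} Kaplan, T.R., Wettstein, D.: The optimal design of rewards in contests. Rev. Econ. Design 19(4), 327--339 (2015)
\bibitem{krotov} Krotov, V.F.: Global Methods in Optimal Control Theory. Marcel Dekker (1996)
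\bibitem{li} Li, J., Tang, Y.B., Chen, J., Deng, X., Xiao, B.: Sealed-bid auctions on blockchain with timed commitment outsourcing. arXiv:2410.10607 (2024)
\bibitem{luo} Luo, T., Kanhere, S.S., Das, S.K., Tan, H.P.: Optimal prizes for all-pay contests in heterogeneous crowdsourcing. arXiv:1812.04848 (2018)
\bibitem{mz} McCann, R.J., Zhang, K.S.: On concavity of the monopolist's problem facing consumers with nonlinear price preferences. Comm. Pure Appl. Math. 72 (2019)
\bibitem{myerson} Myerson, R.B.: Optimal auction design. Math. Oper. Res. 6(1), 58--73 (1981)
\bibitem{rsw} Rivest, R.L., Shamir, A., Wagner, D.A.: Time-lock puzzles and timed-release crypto. MIT/LCS/TR-684 (1996)
\bibitem{opensquare} Thyagarajan, S.A.K., Gong, T., Bhat, A., Kate, A., Schr\"oder, D.: OpenSquare: Decentralized repeated modular squaring service. In: CCS, pp.\ 3447--3464 (2021)
\bibitem{toikka} Toikka, J.: Ironing without control. J. Econ. Theory 146, 2510--2526 (2011)
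\bibitem{riggs} Tyagi, N., Arun, A., Freitag, C., Wahby, R., Bonneau, J., Mazi\`eres, D.: Riggs: Decentralized sealed-bid auctions. In: CCS, pp.\ 1227--1241 (2023)
\bibitem{zhang} Zhang, M.: Optimal contests with incomplete information and convex effort costs. Theor. Econ. 19, 95--129 (2024)
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs of Lemmas and Theorems}

\subsection{Proofs of Lemma~\ref{lem:upper} and Theorem~\ref{thm:impl}}\label{app:impl}

\begin{proof}[of Lemma~\ref{lem:upper}]
(1) Let $\Pi_j(x)\ge0$ be the expected payment to solver $j$ at cost $x$. If $x$ and $x'$ are best responses of abilities $l<l'$, adding the two incentive constraints gives $x\le x'$. So ability and cost are comonotone. They are therefore distributed as $(\ell(q),c_j(q))$, where $c_j$ is the right-continuous quantile function of the cost.

For almost every $q$, the cost $c_j(q)$ is a best response of ability $\ell(q)$. Take such quantiles $q_0<\dots<q_k=q$. The deviations from $c_j(q_0)$ to $0$ and from $c_j(q_i)$ to $c_j(q_{i-1})$ are unprofitable, so
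\[
\Pi_j(c_j(q))\ge\frac{c_j(q_0)}{\ell(q_0)}+\sum_{i=1}^k\frac{c_j(q_i)-c_j(q_{i-1})}{\ell(q_i)} .
\]
Let $q_0$ and the mesh tend to $0$. Since $\ell$ is right-continuous, the right side tends to $\pi_j(q)$ by dominated convergence. Also $c_j\le\bar l\,\Pi_j(c_j)$ almost everywhere, so $c_j$ is integrable, and so is $\kappa(c_j)$ by concavity.

(2) Bids and costs are independent, $\E[B]\le A$, and $p_j^s\ge0$. So in every BNE,
\begin{align}
R&\le A\,\E[\kappa(\max\vec c)]-\sum_j\E[p^s_j\,\kappa(c_j)]\nonumber\\
&\le A\,\E[\kappa(\max\vec c)]-\sum_j\int_0^1\pi_j\,\kappa(c_j)\,dq. \label{eq:upper}
\end{align}
In a symmetric BNE, $\E[\kappa(\max\vec c)]=n\int_0^1q^{n-1}\kappa(c)\,dq$, so the last line is $J(c)$. Equality in the first line requires $p_j^s\cdot(\kappa(\max\vec c)-\kappa(c_j))=0$ almost surely. Equality in the second requires $\Pi_j(c(q))=\pi(q)$ almost everywhere on $\{c>0\}$. \qed
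\end{proof}

\begin{proof}[of Theorem~\ref{thm:impl}]
On $I_x$ we have $\pi<Aq^{n-1}$, so $s<1$. Let each solver draw a uniform quantile consistent with its ability and play $c(q)$. With equal splitting of ties, a solver who plays a positive value $x$ of $c$ receives the expected fraction $W(x)$ of the reward. So the cost $c(q')$ earns exactly $\pi(q')$, for every $q'$. For $q'>q$,
\[
\Big(\pi(q')-\frac{c(q')}{\ell(q)}\Big)-\Big(\pi(q)-\frac{c(q)}{\ell(q)}\Big)
=\int_{(q,q']}\Big(\frac1{\ell}-\frac1{\ell(q)}\Big)dc\le0,
\]
and the case $q'<q$ is analogous. A cost outside the range of $c$ earns nothing, while $\pi(q)-c(q)/\ell(q)\ge0$. Hence $c$ is a BNE. Both inequalities in~\eqref{eq:upper} are equalities, so $R=J(c)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:exist}
The functional $J$ has a maximizer, and every maximizer is balanced.
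\end{lemma}

\begin{proof}
Replace $c$ by $\hat c=\min(c,A\bar l)$. Where $c\le A\bar l$, nothing changes. Where $c>A\bar l$, we have $\pi\ge\hat\pi\ge A$, so $D\le\hat D<0$ and $D\kappa(c)<\hat D\kappa(\hat c)$. Hence we may restrict attention to schedules bounded by $A\bar l$, and every maximizer obeys this bound.

By Helly's theorem, some maximizing sequence $c_k$ converges to a schedule $c$ at each continuity point $q>0$ of $c$. For such $q$, the measures $dc_k$ converge weakly to $dc$ on $[0,q]$. The function $1/\ell$ is nonincreasing and right-continuous, hence lower semicontinuous. So $\liminf\pi_k(q)\ge\pi(q)$. The integrands of $J$ are uniformly bounded, and Fatou's lemma gives $\limsup J(c_k)\le J(c)$.

Now let $c$ be a maximizer. The right derivative of $J(c+\varepsilon\one_{[q,1)})$ at $\varepsilon=0$ is $n(\Lambda(q)-P(q)/\ell(q))$, so $P\ge\ell\Lambda$. The derivative of $J((1+\varepsilon)c)$ at $0$ vanishes. By Fubini's theorem, this says
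\begin{equation}\label{eq:scale}
0=\int_0^1\big(D\kappa'(c)\,c-\pi\kappa(c)\big)\,dq=\int_{[0,1)}\Big(\Lambda-\frac P\ell\Big)dc .
\end{equation}
The last integrand is nonpositive, so it vanishes $dc$-almost everywhere. \qed
\end{proof}

\begin{lemma}\label{lem:signs}
If $c$ is balanced, then $\ell D\ge\kappa(c)/\kappa'(c)$ wherever $c>0$. Moreover, $c(0)=0$, $D>0$ on $(0,1)$, and $P,\Lambda>0$ on $[0,1)$.
\end{lemma}

\begin{proof}
Suppose $c(q)>0$. Then $P>0$ on $[0,1)$. Call $a$ a \emph{contact point} if $P(a)=\ell(a)\Lambda(a)$. At such a point $\Lambda(a)>0$. So for $z$ slightly above $a$,
\[
P(z)-\ell(a)\Lambda(z)\ge P(z)-\ell(z)\Lambda(z)\ge0 .
\]
The left side vanishes at $z=a$, so its right derivative there is nonnegative. That is,
\[
\ell(a)D(a)\kappa'(c(a))\ge\kappa(c(a)).
\]
Contact points carry the measure $dc$. So for every $\varepsilon>0$ there is a contact point $a\le q$ with $c(q)-c(a)<\varepsilon$. Then
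\[
D(q)\ge D(a)-\varepsilon\ge\frac{\kappa(c(a))}{\ell(q)\,\kappa'(c(a))}-\varepsilon .
\]
Letting $\varepsilon\to0$ proves the first claim.

Since $D(0)\le0$, it follows that $c(0)=0$. Where $c=0$, we have $D=Aq^{n-1}$. Hence $D>0$ on $(0,1)$, and so $\Lambda>0$ and $P\ge\ell\Lambda>0$. \qed
\end{proof}

\begin{lemma}\label{lem:verify}
Let $c^*$ be balanced and let $c$ be a bounded schedule. Then $J(c)\le J(c^*)$. If equality holds and $c$ is balanced, then $c=c^*$.
\end{lemma}

\begin{proof}
Let $P,\Lambda,\pi^*,D^*$ belong to $c^*$, and let $\pi,D$ belong to $c$.

\smallskip
\noindent\textbf{Step 1: The potential.} Put
\[
\varphi=\kappa'(c^*),\qquad e^*=\kappa(c^*)/\varphi,\qquad g=e^*-c^*,\qquad e=c+g .
\]
Then $\kappa(c^*)=\varphi e^*$, and concavity gives $\kappa(c)\le\varphi e$. For $x_1<x_2$, concavity also gives
\[
\frac{\kappa(x_2)}{\kappa'(x_2)}\ge\frac{\kappa(x_1)}{\kappa'(x_2)}+x_2-x_1\ge\frac{\kappa(x_1)}{\kappa'(x_1)}+x_2-x_1 .
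\]
So $g$ is nonnegative and nondecreasing. On $(0,1)$ define
\[
y=PD+\Lambda e,\qquad Y=PD^*+\Lambda e^*,\qquad t=\frac{y_+}{Y},\qquad \Psi=\frac{y_+^2-Y^2}{2Y}.
\]
The function $D^*$ is positive by Lemma~\ref{lem:signs} and jumps only downward. Hence $Y$ is bounded away from $0$ on compact subintervals. From $\Lambda c\le\ell\Lambda\pi\le P\pi$ and $\pi^*\le c^*$ we obtain
\begin{equation}\label{eq:yY}
y-Y=(\Lambda c-P\pi)+(P\pi^*-\Lambda c^*)\le Pc^* .
\end{equation}

\smallskip
\noindent\textbf{Step 2: Its evolution.} We have $dP=-\varphi e^*dq$ and $d\Lambda=-\varphi D^*dq$. Define the nonnegative measures
\[
d\sigma=AP\,d(q^{n-1})+\Lambda\,dg,\qquad d\nu=(P/\ell-\Lambda)\,dc .
\]
Since $(P/\ell-\Lambda)\,dc^*=0$, the product rule gives
\[
dy=-\varphi(e^*D+D^*e)\,dq+d\sigma-d\nu,\qquad dY=-2\varphi D^*e^*\,dq+d\sigma .
\]
As a function of $(y,Y)$ with $Y>0$, the potential $\Psi$ is continuously differentiable, with $\Psi_y=t$ and $\Psi_Y=-(1+t^2)/2$. Its derivative in the direction $(1,1)$ is $-(1-t)^2/2$, and in the direction $(-1,0)$ it is $-t$. Each jump of $(y,Y)$ is a nonnegative combination of these two directions, so $\Psi$ never jumps upward. The chain rule for the continuous part now gives
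\[
d\Psi\le\big[-t\varphi(e^*D+D^*e)+(1+t^2)\varphi D^*e^*\big]dq-\tfrac12(1-t)^2AP\,d(q^{n-1}).
\]
Using $\varphi D^*e^*=D^*\kappa(c^*)$, we rewrite this as
\begin{equation}\label{eq:key}
\big(D\kappa(c)-D^*\kappa(c^*)\big)dq+d\Psi\le\Gamma\,dq-\tfrac12(1-t)^2AP\,d(q^{n-1}),
\end{equation}
where
\[
\Gamma=D\kappa(c)-t\varphi(e^*D+D^*e)+t^2\varphi D^*e^* .
\]

\smallskip
\noindent\textbf{Step 3: $\Gamma\le0$.} If $y\le0$, then $t=0$ and $D\le0$, so $\Gamma=D\kappa(c)\le0$. If $y>0$, then $y=tY$, which means
\begin{equation}\label{eq:orth}
P\,(D-tD^*)+\Lambda\,(e-te^*)=0 .
\end{equation}
Suppose first that $D\ge0$. Then $D\kappa(c)\le\varphi De$, and
\begin{equation}\label{eq:square}
\Gamma\le\varphi\,(D-tD^*)(e-te^*)=-\frac{\varphi\Lambda}{P}(e-te^*)^2\le0 .
\end{equation}
Suppose next that $D<0$. Then~\eqref{eq:orth} gives $e-te^*\ge P|D|/\Lambda\ge\ell|D|$, and so
\[
\Gamma=|D|\big(t\varphi e^*-\kappa(c)\big)-t\varphi D^*(e-te^*)\le|D|\big(t\varphi(e^*-\ell D^*)-\kappa(c)\big).
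\]
Where $c^*>0$, we have $e^*\le\ell D^*$ by Lemma~\ref{lem:signs}. Where $c^*=0$, inequality~\eqref{eq:yY} gives $t\le1$, so $t\varphi e^*\le\kappa(0)\le\kappa(c)$. In both cases $\Gamma\le0$.

\smallskip
\noindent\textbf{Step 4: Boundary terms.} As $q\to1$, we have $\Psi\ge-Y/2\to0$. By~\eqref{eq:yY} and $Y\ge\Lambda c^*$,
\[
\Psi\le Pc^*+\frac{(Pc^*)^2}{2Y}\le Pc^*+\frac{P^2c^*}{2\Lambda}.
\]
This bound tends to $0$ as $q\to0$, because $c^*(0)=0$ and $\Lambda(0)>0$. Integrate~\eqref{eq:key} over $(a,b]$ and let $a\to0$ and $b\to1$:
\[
\frac{J(c)-J(c^*)}{n}\le\int_0^1\Gamma\,dq-\frac12\int_0^1(1-t)^2AP\,d(q^{n-1})\le0 .
\]

If $J(c)=J(c^*)$, then $t=1$ and $\Gamma=0$ almost everywhere. If $c$ is also balanced, then $D>0$ on $(0,1)$ by Lemma~\ref{lem:signs}, so~\eqref{eq:square} gives $e=e^*$ almost everywhere. By right-continuity, $c=c^*$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
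By Lemma~\ref{lem:exist}, a maximizer exists and every maximizer is balanced. By Lemma~\ref{lem:verify}, any two balanced schedules have the same value and therefore coincide. This proves~(1). Lemma~\ref{lem:signs} shows that Theorem~\ref{thm:impl} applies to $c^*$, which gives~(2). Part~(3) follows from Lemma~\ref{lem:upper}. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ode}}\label{app:ode}

Regularity is used only through the following inequality.

\begin{lemma}\label{lem:reg}
Let $F$ be as in Theorem~\ref{thm:ode} and let $l\in(1,\bar l]$. Suppose the numbers $D$ and $M$ satisfy $0<D\le AG(l)$, $0\le M\le lf(l)D$, and
\[
M\le\int_l^{\bar l}\big(D+AG(z)-AG(l)\big)f(z)\,dz .
\]
Then $N:=lAG'+2D+Mf'/f^2$ is positive at $l$.
\end{lemma}

\begin{proof}
If $l=\bar l$, then $M=0$ and the claim is clear. Otherwise regularity gives $f'/f^2\ge-2/S$. So $N\ge lAG'-2\Delta$, where $\Delta=M/S-D$. Since $G'>0$, we may assume $\Delta>0$. Put $x=(n-1)S/F$. Then
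\[
lAG'=xAG\,\frac{lf}{S}\ge xAG\Big(1+\frac\Delta D\Big)\ge x(AG+\Delta).
\]
It remains to show $(2-x)\Delta<xAG$, which is clear for $x\ge2$. Let $x<2$, and let $\bar G=(1-F^n)/(nS)$ be the conditional mean of $G$ above $l$. Expanding $1=(F+S)^n$ and using $(k+1)!\ge2^k$, we get
\[
\frac{\bar G}{G}=\sum_{k=0}^{n-1}\binom{n-1}{k}\frac{(S/F)^k}{k+1}\le\sum_{k=0}^{n-1}\frac{x^k}{(k+1)!}<\frac1{1-x/2}.
\]
Hence $\Delta\le A(\bar G-G)<xAG/(2-x)$. \qed
\end{proof}

Apply the lemma with $A=1$, $D=G$ and $M=(1-F^n)/n$. The condition $M\le lfD$ becomes $\psi_n\ge0$, and $N=\psi_n'$. So every such $F$ is $n$-maximum-payment-regular. Chawla et al.~\cite{chs} proved this under a monotone hazard rate.

\begin{proof}[of part (1)]
Let $\Theta(c,w,z)=(w-c)\kappa'(c)-\kappa(c)-z$. For $0\le c\le w$ we have $\partial_c\Theta\le-2\kappa'(c)<0$. So $C(w,z)=0$ if $\Theta(0,w,z)\le0$, and otherwise $C(w,z)$ is the unique root of $\Theta$ in $(0,w)$. It follows that $C$ is locally Lipschitz. Set $C(w,z)=C(w,0)$ for $z<0$.

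\smallskip
\noindent\textbf{Shooting.} Along a solution of~\eqref{eq:ode} we have $D\ge0$, hence $w\le\tau$, $\Lambda\ge0$ and $D\le\tau$. So the solution exists on all of $[1,\bar l]$ and depends continuously on $\tau$. Wherever $w\ge0$,
\begin{equation}\label{eq:wl}
(w/l-AG)'=-c/l^2\le0 .
\end{equation}
For $\tau=0$ we get $w(1)<0$. For $\tau=A\bar l$, equation~\eqref{eq:wl} keeps $w\ge lAG$, so $w(1)\ge0$. Hence some $\tau\in[0,A\bar l]$ gives $w(1)=0$. Fix any such $\tau$.

Then $w>0$ and $D>0$ on $(1,\bar l]$, and~\eqref{eq:wl} gives $D\le w/l\le AG$. The function $c$ is Lipschitz with $c(1)=0$. Differentiating $lD=w-c$ shows that
\begin{equation}\label{eq:Dl}
D(l)=AG(l)-\int_1^l\frac{dc(z)}z .
\end{equation}
Write $\Theta(l)$ for $\Theta(c,w,\Lambda/f)$. It is continuous and nonpositive, and it vanishes where $c>0$. Since $\Lambda(1)>0$, we have $\Theta(1)<0$, so $c=0$ near $l=1$.

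\smallskip
\noindent\textbf{Monotonicity.} Put $M=\Lambda/\kappa'(c)$, and define $N$ as in Lemma~\ref{lem:reg}. On $\{c>0\}$, differentiating $\Theta=0$ gives
\begin{equation}\label{eq:cprime}
\big(2\kappa'(c)-lD\kappa''(c)\big)\,c'=\kappa'(c)\,N .
\end{equation}
Let $l_0$ be the least point such that $c$ is nondecreasing on $[l_0,\bar l]$, and suppose $l_0>1$. If $\Theta(l_0)<0$, then $c=0$ near $l_0$, which contradicts minimality. So $\Theta(l_0)=0$, which gives $M\le lfD$ at $l_0$.

For $z\ge l_0$ we have $\kappa'(c(z))\le\kappa'(c(l_0))$, and $D(z)\le D(l_0)+AG(z)-AG(l_0)$ by~\eqref{eq:Dl}. So Lemma~\ref{lem:reg} applies at $l_0$, and $N>0$ near $l_0$ by continuity. By~\eqref{eq:cprime}, near $l_0$ we have $c'>0$ wherever $c>0$. Thus $c$ is nondecreasing near $l_0$, again a contradiction.

Hence $c$ is nondecreasing on $[1,\bar l]$, and $\{c>0\}=(r,\bar l]$ for some $r\in(1,\bar l]$. The same use of Lemma~\ref{lem:reg} gives $c'>0$ on this set.

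\smallskip
\noindent\textbf{Balance.} By~\eqref{eq:Dl}, the functions $D$ and $\Lambda$ are those of the schedule $c$. The function $P-l\Lambda$ vanishes at $\bar l$ and has derivative $f\Theta$. So it is nonnegative, and it is zero on $[r,\bar l]$. Hence $c$ is balanced, and $c=c^*$.

This also determines $\tau=\bar lD(\bar l)+c(\bar l)$. So $w(1)$ is negative for smaller $\tau$ and positive for larger $\tau\le A\bar l$, and bisection applies. The formula for $s^*$ is~\eqref{eq:share}. \qed
\end{proof}

\begin{proof}[of part (2)]
We compare utilities across solvers, an idea from~\cite{ch}. If $c^*\equiv0$, nothing is paid and the claim is clear. Otherwise $s=s^*$ is continuous, with $s(0)=0$ and $s>0$ elsewhere. A cost above $c^*(\bar l)$ earns the same payment as $c^*(\bar l)$, so $c^*$ remains a BNE.

Take any BNE. Let $H_j$ be the distribution function of solver $j$'s cost, and let $U_j(l)$ be the supremum of its utility at ability $l$. Costs above $A\bar l$ are dominated. So $U_j$ is Lipschitz, and $U_j'(l)=c_j(l)/l^2$ almost everywhere by the envelope theorem. Playing slightly more than $x$ shows that
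\begin{equation}\label{eq:dev}
U_j(l)\ge A\,s(x)\prod_{k\ne j}H_k(x)-x/l\qquad\text{for all }x\ge0 .
\end{equation}
If $x$ is a best response, equality holds, because the right side is at least the utility of $x$.

\smallskip
\noindent\textbf{Every BNE is symmetric.} Apply~\eqref{eq:dev} to solvers $i$ and $j$ at $x=c_i(l)$. Since $H_i(x)\ge F(l)$, for almost every $l$ we get
\[
U_i(l)-U_j(l)\le A\big(H_j(x)-F(l)\big)_+\le A\,S(l).
\]
If $U_i(l)>U_j(l)$, then $H_j(x)>F(l)$, so $c_j(l)\le c_i(l)$. Thus $U_i-U_j$ is nondecreasing wherever it is positive. It is nonpositive at $\bar l$, hence everywhere. Exchanging $i$ and $j$ gives $U_i=U_j$, and so $c_i=c_j$ almost everywhere.

\smallskip
\noindent\textbf{The symmetric BNE is unique.} A symmetric BNE has no atom at a positive cost, since playing slightly more would be profitable. So $U(l)=A\,s(c(l))G(l)-c(l)/l$ almost everywhere, and $U(1)=0$. Let $\hat c,\hat H,\hat U$ describe a second symmetric BNE. If $U(l)>\hat U(l)$, then~\eqref{eq:dev} gives $\hat H(c(l))<F(l)$, so $\hat c(l)\ge c(l)$. Thus $U-\hat U$ starts at $0$ and is nonincreasing wherever it is positive. So $U\le\hat U$. Exchanging the roles gives $U=\hat U$, and $c=\hat c$ almost everywhere. \qed
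\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}}\label{app:asym}

\begin{proof}
Let $W_j(q)$ be the probability that solver $j$ is first at quantile $q$, with ties broken uniformly. Then $\sum_j\int_0^1W_j\,dq=1$, and~\eqref{eq:upper} gives
\[
R\le\sum_j\int_0^1(AW_j-\pi_j)\,\kappa(c_j)\,dq .
\]
We split the integrals at a quantile $a\in(0,1)$ and put $\theta=a^{n-1}$. We will use that $\kappa(\lambda x)\ge\lambda\kappa(x)$ for $\lambda\in[0,1]$.

\smallskip
\noindent\textbf{Quantiles below $a$.} Let $x_0$ maximize $(A-x/\ell(a))\kappa(x)$ over $x\ge0$, with value $\Phi>0$. For $q<a$ we have $\pi_j\ge W_jc_j/\ell(a)$. So the integrand is at most $W_j\Phi$, and these quantiles contribute at most $\Phi$ in total.

The schedule $c(q)=q^{n-1}x_0\one[q\ge a]$ has $\pi\le c/\ell(a)$. Therefore
\[
\OPT\ge J(c)\ge n\Phi\int_a^1q^{2n-2}\,dq\ge\frac{1-\theta^2}{2}\,\Phi .
\]

\smallskip
\noindent\textbf{Quantiles above $a$.} Fix $j$, and define a schedule $\tilde c$ by $d\tilde c=\one[\pi_j\le A]\,dc_j$. Then $\tilde\pi\le A$, and $(AW_j-\pi_j)\kappa(c_j)\le(A-\tilde\pi)\kappa(\tilde c)$ everywhere. The schedule $c=\theta\tilde c\,\one[q\ge a]$ has $\pi\le\theta\tilde\pi$, so $D\ge\theta(A-\tilde\pi)\ge0$ on $[a,1)$. Therefore
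\[
\OPT\ge J(c)\ge n\theta^2\int_a^1(A-\tilde\pi)\kappa(\tilde c)\,dq .
\]
Summing over $j$ shows that these quantiles contribute at most $\OPT/\theta^2$.

Hence $R\le\big(\frac2{1-\theta^2}+\frac1{\theta^2}\big)\OPT$. Take $\theta^2=\sqrt2-1$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\begin{proof}[of part (1)]
The zero schedule is balanced exactly when
\[
\kappa(0)\ge A\,\ell(q)\,\kappa'(0)\,\frac{1-q^n}{n(1-q)}\quad\text{for all }q,
\]
that is, when $\kappa(0)\ge A\bar l\kappa'(0)$. Assume this fails, so $c^*\not\equiv0$.

We first show that $c^*$ is continuous. The function $Z=P-\ell\Lambda\ge0$ has one-sided derivatives given by the one-sided limits of
\[
\ell D^*\kappa'(c^*)-\kappa(c^*)-\ell'\Lambda,\qquad\text{where }\ell'=1/f(\ell).
\]
Suppose $c^*$ jumps at $q\in(0,1)$. Then $Z(q)=0$, so $q$ minimizes $Z$. But across the jump $D^*>0$ falls, $\kappa'(c^*)$ does not rise, and $\kappa(c^*)$ rises. So the right derivative of $Z$ is below the left derivative, which is impossible at a minimum.

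Next, $q_0=\inf\{q:c^*(q)>0\}$ is positive. Otherwise $Z$ has zeros $q>0$ arbitrarily close to $0$. At each of them $Z'=0$, so $\ell'\Lambda\le\bar lAq^{n-1}\kappa'(0)$. This contradicts $\ell'(0)\Lambda(0)>0$.

Now suppose that a payment-proportional mechanism earns $\OPT$ in a symmetric BNE. By Theorem~\ref{thm:main}, its schedule is $c^*$ and equality holds in Lemma~\ref{lem:upper}. For every $\varepsilon>0$, the interval $I=\{q:0<c^*(q)\le\varepsilon\}$ has positive length. A positive cost below $c_d$ is never a best response, so $c_d=0$. Thus the solvers always receive $V(\vec b)$ in total.

The highest quantile lies in $I$ with probability at least $nq_0^{n-1}|I|$. On this event, only solvers with quantiles in $I$ are paid. Hence
\[
\E[V]\cdot nq_0^{n-1}|I|\le n\int_I\pi^*\,dq\le n\varepsilon|I| .
\]
Letting $\varepsilon\to0$ gives $\E[V]=0$. Then no solver spends anything, which contradicts $c^*\not\equiv0$. \qed
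\end{proof}

The lower bounds in parts (2) and (3) use truncated Pareto distributions. For $\alpha\in\{1,\frac12\}$ and $L>1$, let $F_{\alpha,L}$ be the distribution on $[1,L]$ with
\[
S(l)=\frac{l^{-\alpha}-L^{-\alpha}}{1-L^{-\alpha}}\le l^{-\alpha}.
\]

\begin{lemma}\label{lem:ladder}
Suppose $\kappa(c)/c^\alpha\to1$ as $c\to\infty$. For every integer $k\ge2$, the optimum for $F_{\alpha,L}$ satisfies
\[
\liminf_{L\to\infty}\OPT\ge nA^{1+\alpha}\,\frac{k-1}{2k^\alpha}.
\]
\end{lemma}

\begin{proof}
Let $K=L^{1/k}$. Take the schedule that starts at $0$ and jumps by $K^iA/k$ at ability $K^i$, for $i=1,\dots,k-1$. On $[K^i,K^{i+1})$ we have $\pi=iA/k$, $G=1-o(1)$ and $c=(1+o(1))K^iA/k$. This interval has probability $(1+o(1))K^{-i\alpha}$. Abilities below $K$ contribute a nonnegative amount. So
\[
\liminf_{L\to\infty}J(c)\ge n\sum_{i=1}^{k-1}A\Big(1-\frac ik\Big)\Big(\frac Ak\Big)^\alpha,
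\]
which is the stated bound. \qed
\end{proof}

\begin{proof}[of part (2)]
For $\kappa(c)=\beta c+\gamma$, equation~\eqref{eq:scale} reads
\[
2\beta\int_0^1\pi^*c^*\,dq=\beta A\int_0^1 q^{n-1}c^*\,dq-\gamma\int_0^1\pi^*\,dq .
\]
Substituting this into $J(c^*)$ gives
\[
\OPT=\frac{\beta A}2\,n\int_0^1q^{n-1}c^*\,dq+\gamma A-\frac{n\gamma}2\int_0^1\pi^*\,dq .
\]
We have $c^*(l)=l\pi^*(l)-\int_1^l\pi^*(z)\,dz$. Exchanging the order of integration as in~\cite{chs}, and using $0\le\pi^*\le AG$, we get
\[
n\int_0^1q^{n-1}c^*\,dq=n\int_1^{\bar l}\psi_n\pi^*f\,dl\le A\cdot\MP .
\]
So $\OPT\le\beta A^2\MP/2+\gamma A$. Choosing $v=A/2$ in the formula for $R_{\mathrm{WTA}}$ shows that this is at most $2R_{\mathrm{WTA}}$.

For tightness, take $\kappa(c)=c$ and $F=F_{1,L}$. Here $l-S/f=l^2/L$ is increasing, so $F$ is $n$-maximum-payment-regular by the remark after Lemma~\ref{lem:reg}. Let $\rho$ be the zero of $\psi_n$. Since $n\psi_nf=-\big(l(1-F^n)\big)'$,
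\[
\MP\le n\int_\rho^L\psi_nf\,dl=\rho\,\big(1-F(\rho)^n\big)\le n\rho\,S(\rho)\le n .
\]
Hence $R_{\mathrm{WTA}}=A^2\MP/4\le nA^2/4$. Lemma~\ref{lem:ladder} with $k\to\infty$ gives $\liminf_{L}\OPT\ge nA^2/2$. \qed
\end{proof}

\begin{proof}[of part (3)]
Take $F=F_{1/2,L}$. By Lemma~\ref{lem:ladder}, $\OPT\to\infty$ as $L\to\infty$. We show that each equilibrium in the statement has $R\le5(nA)^{3/2}$. Statements about its schedule $c(l)$ below hold for almost every $l$.

Since $\E[V]\le A$, we have $c(l)\le Al$. We claim that
\begin{equation}\label{eq:sqrt}
c(l)\le c_d+4nA\sqrt l .
\end{equation}
For $l<4$ this follows from $c(l)\le Al$. For $l\ge4$, put $x=\max(c_d,c(l/4))$. Some rival exceeds $x$ with probability at most $nS(l/4)\le2n/\sqrt l$. When no rival does, all costs above $x$ meet the due time and rank first, so they earn the same payment.

If $c(l)>x$, then lowering the cost to just above $x$ loses at most $2nA/\sqrt l$ in expected payment and saves almost $(c(l)-x)/l$. So $c(l)\le x+2nA\sqrt l$. Induction over the intervals $[4^i,4^{i+1})$ now proves~\eqref{eq:sqrt}.

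A solver with $c(l)>0$ has $c_d\le c(l)\le Al$. Hence $\sqrt{c_d}\cdot\Pr[c>0]\le\sqrt A$. Also $\E[l^{1/4}]\le2$, because $S(l)\le l^{-1/2}$. With~\eqref{eq:sqrt}, these bounds give
\[
\E[\kappa(c)]\le\E[\sqrt c\,]\le\sqrt A+4\sqrt{nA}\le5\sqrt{nA}.
\]
Finally, $R\le nA\,\E[\kappa(c)]\le5(nA)^{3/2}$. \qed
\end{proof}

\section{Related Work}

\noindent\textbf{Timed Commitments and Outsourced Computation.}
Time-lock puzzles and timed commitments were introduced in~\cite{rsw,bn} and used for blockchain auctions in~\cite{riggs,cicada}. Our model, objective and underlying protocol are those of Li et al.~\cite{li}, which is the closest work. OpenSquare~\cite{opensquare} outsources repeated squaring through a smart contract. Gong et al.~\cite{gong} compare revelation and non-revelation mechanisms for computation with a deadline, and Bahrani et al.~\cite{bnw} study procurement in the presence of an adversary. These three works pursue objectives other than revenue per unit time.

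\smallskip
\noindent\textbf{Contests with a Fixed Budget.}
Chawla, Hartline and Sivan~\cite{chs} find the symmetric contest that maximizes the highest effort for a fixed prize, including ironing for irregular distributions. We use their virtual value in Theorem~\ref{thm:gap}. Zhang~\cite{zhang} treats convex effort costs, and Golrezaei et al.~\cite{ghs} optimize rank-order prizes for nonconvex objectives. In these works the prize budget is given. In ours, the unspent money enters the objective and is weighted by the realized speed.

\smallskip
\noindent\textbf{Effort-Dependent Rewards.}
Rewards that depend on the winner's effort are not new. They were optimized by Cohen, Kaplan and Sela~\cite{cks}, Kaplan and Wettstein~\cite{kw}, and Luo et al.~\cite{luo}. Formula~\eqref{eq:share}, which divides the interim payment by the winning probability, follows this literature. Cohen et al.\ also find no advantage in multiple rewards. In these papers the designer's payoff is additively separable in effort and reward.

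\smallskip
\noindent\textbf{Screening and Concavity.}
Ironing~\cite{myerson,toikka} applies when the objective is an integral of pointwise virtual surplus, which $J$ is not. McCann and Zhang~\cite{mz} characterize when a screening problem with nonlinear price preferences is concave, and use concavity to obtain uniqueness. Our objective is not concave. Certifying a global optimum by an auxiliary function is a classical method in optimal control~\cite{krotov}. What we add is the function in Lemma~\ref{lem:verify}, which handles the product objective and the monotonicity constraint together, for every distribution of abilities.

\end{document}
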